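# UNIT DECOMPOSITION BEYOND FIRST ORDER: CONVERGENCE RATES OF OVERLAPPING DDMS FOR DUAL HIGHER ORDER TOTAL VARIATION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The overlapping domain decomposition methods (DDMs) of Chang, Tai, Wang and Yang for the dual ROF model rest on a "unit decomposition" of the constraint set, and have $L^2$ error $O(n^{-1/2})$ after $n$ iterations. We ask what survives for total variation of order $k\ge2$ in two dimensions. For both standard norms, the unit decomposition fails for every nonconstant continuous partition of unity. The algorithms nevertheless converge at the rate $O(n^{-1/(4k-2)})$, for every norm and all $L^2$ data on a rectangle or torus. For the anisotropic norm this exponent is sharp already with two subdomains, in the worst case over bounded data, initial guesses and choices among the local minimizers. For the isotropic norm on a torus the rate improves to $O(n^{-1/(2k)})$, where the data are assumed bounded if $k=2$.

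*Key words and phrases.* Dual model, higher order total variation, subspace correction, convergence rate, lower bound.

## 1. INTRODUCTION

Total variation regularization of order $k$ restores an image $g\in L^2(\Omega)$ by solving

$$\min_u\Big\{\lambda\,TV^k(u)+\tfrac12\|u-g\|^2\Big\},\qquad TV^k(u)=\int_\Omega|\nabla^ku|_*. \tag{1.1}$$

Here $\lambda>0$, $\nabla^ku=(\partial_x^{k-i}\partial_y^iu)_{i=0}^k$, and $|\cdot|_*$ is the dual of a norm $|\cdot|$ on $\mathbb R^{k+1}$. The two standard choices are

$$|\mathbf p|^2=\sum_i\tbinom ki^{-1}p_i^2\quad\text{(isotropic)},\qquad |\mathbf p|=\max_i|p_i|\quad\text{(anisotropic)}.$$

The isotropic model is the ROF model [17] for $k=1$. For $k=2$ it is the model of Lysaker, Lundervold and Tai [12], designed to reduce staircasing; see the survey [1].

Earlier DDMs for such problems fall into three groups.

- *Primal methods for $k=1$.* Subspace correction can be applied directly to (1.1), as in [6], but need not reach the minimizer [10].
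- *Dual methods for $k=1$.* Following Tai's constraint decomposition [18], Chang, Tai, Wang and Yang [3] split the dual constraint set by a partition of unity $\{\theta_j\}$. They proved energy error $O(1/n)$ and $L^2$ error $O(n^{-1/2})$ in function space. Park [15] obtained the same energy rate without splitting the constraint. Hilb and Langer [8] extended it to inexact solvers and abstract operators. An accelerated nonoverlapping method for the discrete problem is given in [11].
- *Models beyond first order.* These have been decomposed after discretization, by an augmented Lagrangian method in [14] and, for the TV-Stokes model, by the method of [3] in [9].

The analysis in [3] uses the identity $\operatorname{div}(\theta\mathbf p)=\theta\operatorname{div}\mathbf p+\nabla\theta\cdot\mathbf p$, whose last term is controlled by the constraint $|\mathbf p|\le1$. The theory in [8] likewise assumes that multiplication by $\theta_j$ is bounded on the space of dual variables. At order $k$ the product rule contains $k-1$ derivatives of $\mathbf p$, which the constraint does not control. This raises our question:

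*Is the unit decomposition special to first order, and if so, how fast do the algorithms built on it converge without it?*

We show that the decomposition fails, but can be repaired by small corrections with sum zero. They fit inside the constraint if the target field is first moved away from the boundary of the unit ball. This gives energy error $O(n^{-1/(2k-1)})$. An exactly solvable run of the algorithms shows that the exponent is optimal in the worst case for the anisotropic norm. For the isotropic norm on a torus, averaging moves the target inward more cheaply and gives $O(n^{-1/k})$, for bounded data if $k=2$.

To our knowledge, no function space rate was known for these methods when $k\ge2$. The recent abstract theory [16] characterizes contraction factors and gives conditions for sublinear rates, but its applications concern other problems.

Section 2 states the algorithms and proves that the decomposition fails. Section 3 contains the main results and the proofs of the upper bounds. Section 4 constructs the worst-case examples, and Section 5 concludes.

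## 2. THE OVERLAPPING DOMAIN DECOMPOSITION ALGORITHMS

From now on $k\ge2$, and $\Omega$ is an axis-parallel rectangle or the torus obtained by identifying its opposite sides. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$.

Let $V$ consist of the fields $\mathbf p=(p_0,\dots,p_k)\in L^\infty(\Omega)^{k+1}$ for which some $\mathcal A\mathbf p\in L^2(\Omega)$ satisfies

$$(\mathcal A\mathbf p,\phi)=\int_\Omega\mathbf p\cdot\nabla^k\phi\qquad\forall\phi\in C^\infty(\bar\Omega). \tag{2.1}$$

With $K=\{\mathbf p\in V:|\mathbf p|\le1\}$, the precise meaning of (1.1) is $TV^k(u)=\sup_{\mathbf p\in K}(u,\mathcal A\mathbf p)$. The dual problem is

$$\min_{\mathbf p\in K}\big\{D(\mathbf p):=\|g-\lambda\mathcal A\mathbf p\|^2\big\}. \tag{2.2}$$

A minimizer $\mathbf p^*$ exists by weak-$*$ compactness, and $u^*=g-\lambda\mathcal A\mathbf p^*$ solves (1.1). The optimality condition gives

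$$\|g-\lambda\mathcal A\mathbf p-u^*\|^2\le D(\mathbf p)-D(\mathbf p^*)\qquad\forall\mathbf p\in K. \tag{2.3}$$

If $\psi$ is Lipschitz, and vanishes on $\partial\Omega$ in the case of a rectangle, then

$$\mathbf c(\psi):=(\partial_y\psi,-\partial_x\psi,0,\dots,0)\in V,\qquad\mathcal A\mathbf c(\psi)=0. \tag{2.4}$$

### 2.1. General setup

Let $\theta_1,\dots,\theta_M\in C(\bar\Omega)$ be nonnegative with sum one. Each is supported in a subdomain, or in a union of subdomains of one color. Put

$$K_j=\{\mathbf p\in V:|\mathbf p|\le\theta_j\}.$$

For $k=1$ and Lipschitz $\theta_j$, the unit decomposition of [3] is the identity $K=\sum_jK_j$.

**Proposition 2.1.** *Let $k\ge2$ and let the norm be isotropic or anisotropic. If $K=K_1+\dots+K_M$, then every $\theta_j$ is constant.*

*Proof.* Fix an interior point $(x_0,y_0)$ and a small $\varepsilon>0$, and let

$$\psi=\big(\varepsilon-\max\{|x-x_0|,\ |y-y_0|/k-\varepsilon\}\big)_+.$$

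On the square $Q$ with center $(x_0,y_0)$ and side $2\varepsilon$, we have $\mathbf c(\psi)=(0,\operatorname{sgn}(x-x_0),0,\dots,0)$. Take $\xi\in C_c^\infty(Q;[0,1])$ equal to one on a smaller concentric square $Q'$. In the isotropic and anisotropic cases, respectively, set

$$\mathbf p=\sqrt k\,\mathbf c(\psi),\qquad\mathbf p'=\sqrt k\,(0,-\xi,0,\dots,0);$$
$$\mathbf p=\mathbf c(\psi)+\xi\,(1,0,1,\dots,1),\qquad\mathbf p'=\xi\,(1,-1,1,\dots,1).$$

Both fields lie in $K$, and on $Q'$ their values are extreme points of the unit ball. Their summands in $K_j$ must therefore equal $\theta_j\mathbf p$ and $\theta_j\mathbf p'$ on $Q'$. Subtracting gives $\partial_x^{k-1}\partial_y(\theta_j1_{x>x_0})\in L^2(Q')$.

Hence, for each test function $\varphi(y)$ supported near $y_0$, the function $1_{x>x_0}\int\theta_j(x,y)\varphi'(y)\,dy$ belongs to $H^{k-1}$ near $x_0$. It cannot jump at $x_0$, so $\theta_j(x_0,\cdot)$ is constant near $y_0$. Exchanging $x$ and $y$ finishes the proof. □

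### 2.2. Formulation of DDMs

Although $\theta_j\mathbf p$ need not lie in $V$, the algorithms of [3] make sense when written in terms of corrections. For $\mathbf p\in K$ define

$$E_j(\mathbf p)=\{\mathbf e\in V:\ |\theta_j\mathbf p+\mathbf e|\le\theta_j\}.$$

This convex set contains $0$, and its elements vanish where $\theta_j=0$.

**Algorithm I: Parallel Subspace Correction (PSC).** Choose $\mathbf p^0\in K$ and $\alpha\in(0,1/M]$. For $n=0,1,\dots$, take

$$\mathbf e_j^n\in\operatorname*{arg\,min}_{\mathbf e\in E_j(\mathbf p^n)}D(\mathbf p^n+\mathbf e),\qquad\mathbf p^{n+1}=\mathbf p^n+\alpha\sum_j\mathbf e_j^n.$$

**Algorithm II: Successive Subspace Correction (SSC).** Choose $\mathbf p^0\in K$ and $\alpha\in(0,1]$. Use the same update, but take, for $j=1,\dots,M$ in turn,

$$\mathbf e_j^n\in\operatorname*{arg\,min}_{\mathbf e\in E_j(\mathbf p^n)}D\Big(\mathbf p^n+\alpha\sum_{i<j}\mathbf e_i^n+\mathbf e\Big).$$

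*Remark 2.1.* The local minimizers exist by weak-$*$ compactness, but are not unique in general. With $\hat{\mathbf q}_j^n=\theta_j\mathbf p^n+\mathbf e_j^n$, the update reads $\mathbf p^{n+1}=(1-\alpha)\mathbf p^n+\alpha\sum_j\hat{\mathbf q}_j^n\in K$. For $k=1$ and Lipschitz $\theta_j$ these are the two algorithms of [3], up to the sign of $\mathbf p$.

## 3. CONVERGENCE RATE ANALYSIS

### 3.1. Main results

Write $u^n=g-\lambda\mathcal A\mathbf p^n$ and $\zeta^n=D(\mathbf p^n)-D(\mathbf p^*)$.

**Theorem 3.1.** *Let $|\cdot|$ be any norm and let $g\in L^2(\Omega)$. For both algorithms and every choice of local minimizers,*

$$\|u^n-u^*\|^2\le\zeta^n\le C\,n^{-1/(2k-1)},\qquad n\ge1. \tag{3.1}$$

*The constant depends only on $k,\Omega,\lambda,\alpha$, the norm, $\{\theta_j\}$ and an upper bound for $\|g\|+\|u^0\|$.*

**Theorem 3.2.** *Let the norm be anisotropic, let $\Omega=(0,1)^2$ or $(\mathbb R/2\mathbb Z)^2$, and let*

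$$M=2,\qquad\theta_1=\min\{1,(2-3|y|)_+\}\quad(|y|\le1),\qquad\theta_2=1-\theta_1. \tag{3.2}$$

*There are $c,C>0$, depending only on $k$ and $\lambda$, with the following property. For either algorithm, every admissible $\alpha$ and every $N\ge1$, there exist $g$ and $\mathbf p^0\in K$ with $\|g\|_\infty+\|u^0\|\le C$, and a choice of exact local minimizers, such that*

$$\|u^N-u^*\|^2\ge c\,N^{-1/(2k-1)}. \tag{3.3}$$

**Theorem 3.3.** *Let $\Omega$ be a torus and let the norm be isotropic. Assume $g\in L^\infty(\Omega)$ if $k=2$, and $g\in L^2(\Omega)$ if $k\ge3$. For both algorithms and every choice of local minimizers,*

$$\|u^n-u^*\|^2\le\zeta^n\le C\,n^{-1/k},\qquad n\ge1. \tag{3.4}$$

*The constant has the dependence stated in Theorem 3.1, and also depends on a bound for $\|g\|_\infty$ if $k=2$.*

*Remark 3.1.* For $k=2$ and the partition (3.2), the worst-case $L^2$ error of the anisotropic model is thus of exact order $n^{-1/6}$. On the same torus, with bounded data, the isotropic error is $O(n^{-1/4})$. Setting $k=1$ in either exponent returns the rate of [3].

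*Remark 3.2.* Theorem 3.2 proves optimality within the class covered by Theorem 3.1. Its data depend on $N$ and its initial guess oscillates. It makes no claim about $\mathbf p^0=0$, or about every rule for selecting local minimizers.

### 3.2. Some lemmas

Replacing $g$ by $g/\lambda$, we take $\lambda=1$ in all proofs. The first lemma is a standard descent estimate; compare [8, Proposition 4.10].

**Lemma 3.1.** *The sequence $\zeta^n$ is nonincreasing. If $\mathbf w_j\in E_j(\mathbf p^n)$ satisfy $\sum_j(u^n,\mathcal A\mathbf w_j)\ge a>0$ and $\sum_j\|\mathcal A\mathbf w_j\|^2\le b$, then*

$$\zeta^n-\zeta^{n+1}\ge\frac{\alpha}{1+M^2}\min\Big\{a,\frac{a^2}{2b}\Big\}.$$

*Proof.* Let $u_j=u^n$ for PSC and $u_j=u^n-\alpha\sum_{i<j}\mathcal A\mathbf e_i^n$ for SSC. The $j$-th local problem lowers the energy by

$$\Delta_j=\max_{\mathbf e\in E_j(\mathbf p^n)}\{2(u_j,\mathcal A\mathbf e)-\|\mathcal A\mathbf e\|^2\}.$$

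Put $\Delta=\sum_j\Delta_j$. Convexity of $D$ gives $\zeta^n-\zeta^{n+1}\ge\alpha\Delta\ge0$ for both algorithms.

Testing the local optimality condition with $0$ gives $\|\mathcal A\mathbf e_j^n\|^2\le\Delta_j$, so $\|u_j-u^n\|\le\sqrt{M\Delta}$. For $t\in[0,1]$, the competitors $t\mathbf w_j$ now yield

$$\Delta\ge2ta-2tM\sqrt{\Delta b}-t^2b\ge2ta-M^2\Delta-2t^2b.$$

Take $t=\min\{1,a/(2b)\}$. □

The sets $\{\theta_j\ge1/M\}$ cover $\bar\Omega$. Choose smooth nonnegative functions that are positive on these sets and vanish where $\theta_j\le1/(2M)$. After normalization we obtain $\sigma_j\in C^\infty(\bar\Omega;[0,1])$ such that

$$\eta_j:=\sigma_j^{2k}\le2M\theta_j,\qquad\sum_j\eta_j=1. \tag{3.5}$$

This auxiliary partition is used only in the analysis.

Fix $\ell_0\le1$ smaller than a quarter of the shorter side of $\Omega$. Lengths in $\mathbb R^2$ are Euclidean. For $0<\ell\le\ell_0$ define

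$$Q_\ell\mathbf w(\mathbf x)=\frac1\ell\int_{B(\mathbf x,\ell)\cap\Omega}\frac{|\mathbf w(\mathbf x')|^2}{|\mathbf x-\mathbf x'|}\,d\mathbf x'.$$

If $|\mathbf w|\le2$, then $Q_\ell\mathbf w\le8\pi$. The next lemma replaces the unit decomposition.

**Lemma 3.2.** *Let $\gamma>0$, $0<\ell\le\ell_0$, and $\mathbf w\in V$ with $|\mathbf w|\le2$. There are bounded fields $\mathbf r_j$ with $\eta_j\mathbf w+\mathbf r_j\in V$ and*

$$\sum_j\mathbf r_j=0,\qquad|\mathbf r_j|\le\gamma\ell\,\eta_j\,(Q_\ell\mathbf w)^{1/2},$$
$$\|\mathcal A(\eta_j\mathbf w+\mathbf r_j)-\eta_j\mathcal A\mathbf w\|_\infty\le C_\gamma\,\ell^{1-k}.$$

*The constant $C_\gamma$ is independent of $\ell$ and $\mathbf w$.*

*Proof.* For $\phi\in C^\infty(\bar\Omega)$ let

$$\Lambda_{ij}(\phi)=\int_\Omega\eta_i\,\mathbf w\cdot\big(\nabla^k(\eta_j\phi)-\eta_j\nabla^k\phi\big).$$

Fix $i,j$ and put $\sigma=\sigma_i\sigma_j$. Since $|\nabla^s\eta_j|\le C\sigma_j^{2k-s}$,

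$$|\Lambda_{ij}(\phi)|\le C\sum_{s=1}^k\int_\Omega\sigma^{2k-s}\,|\mathbf w|\,|\nabla^{k-s}\phi|. \tag{3.6}$$

For $R\le\ell_0$, the convex set $O=B(\mathbf x,R)\cap\Omega$ contains a disc of radius $R/4$. The averaged Taylor formula [2, Sections 4.1–4.2] gives, for $1\le s\le k$,

$$|\nabla^{k-s}\phi(\mathbf x)|\le C\int_O|\mathbf x-\mathbf x'|^{s-2}|\nabla^k\phi(\mathbf x')|_*\,d\mathbf x'+CR^{s-k-2}\int_O|\phi|. \tag{3.7}$$

Where $\sigma>0$, apply (3.7) with $R(\mathbf x)=\varepsilon\ell\,\sigma(\mathbf x)^2$. For small $\varepsilon$, the condition $|\mathbf x-\mathbf x'|\le R(\mathbf x)$ implies $\frac12\le\sigma(\mathbf x')/\sigma(\mathbf x)\le2$ and $R(\mathbf x)\le4R(\mathbf x')\le\ell$.

Insert (3.7) in (3.6) and exchange the integrals. By the Cauchy–Schwarz inequality, the coefficient of $|\nabla^k\phi|_*$ from the $s$-th term is at most

$$C\sigma^{2k-s}R^{s-1/2}(\ell\,Q_\ell\mathbf w)^{1/2}\le C\varepsilon^{1/2}\ell\,\sigma^{2k}(Q_\ell\mathbf w)^{1/2}.$$

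The coefficient of $|\phi|$ is at most $C\sigma^{2k-s}R^{s-k}\le C(\varepsilon\ell)^{1-k}$. Choosing $\varepsilon$ small in terms of $\gamma$, we obtain

$$|\Lambda_{ij}(\phi)|\le\frac{\gamma\ell}2\int_\Omega\eta_i\eta_j(Q_\ell\mathbf w)^{1/2}|\nabla^k\phi|_*+C_\gamma\ell^{1-k}\int_\Omega|\phi|.$$

Apply the Hahn–Banach theorem on the subspace $\{(\nabla^k\phi,\phi)\}$ of $L^1(\Omega)^{k+2}$. It gives a representation

$$\Lambda_{ij}(\phi)=\int_\Omega(\mathbf r_{ij}\cdot\nabla^k\phi+f_{ij}\phi),$$

with $|\mathbf r_{ij}|\le\frac12\gamma\ell\,\eta_i\eta_j(Q_\ell\mathbf w)^{1/2}$ and $|f_{ij}|\le C_\gamma\ell^{1-k}$.

Set $\mathbf r_j=\sum_i(\mathbf r_{ij}-\mathbf r_{ji})$ and $f_j=\sum_i(f_{ij}-f_{ji})$. The fields $\mathbf r_j$ have sum zero and the required bound. Since $\sum_i\eta_i=1$, we have $\sum_i\Lambda_{ji}=0$. Therefore

$$(\mathcal A\mathbf w,\eta_j\phi)-\int_\Omega\eta_j\mathbf w\cdot\nabla^k\phi=\sum_i(\Lambda_{ij}-\Lambda_{ji})(\phi)=\int_\Omega(\mathbf r_j\cdot\nabla^k\phi+f_j\phi).$$

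This says that $\mathcal A(\eta_j\mathbf w+\mathbf r_j)=\eta_j\mathcal A\mathbf w-f_j$. □

**Lemma 3.3.** *Let $\gamma>0$ and $0<\ell\le\ell_0$. Suppose that $\mathbf q\in K$ satisfies $\|\mathcal A\mathbf q\|\le\|g\|+\|u^0\|$ and, with $\mathbf w=\mathbf q-\mathbf p^n$,*

$$(u^n,\mathcal A\mathbf w)\ge\zeta^n/8>0,\qquad|\mathbf q|+\gamma\ell\,(Q_\ell\mathbf w)^{1/2}\le1. \tag{3.8}$$

*Then $\zeta^n-\zeta^{n+1}\ge c_\gamma\,\ell^{2k-2}(\zeta^n)^2$.*

*Proof.* With $\mathbf r_j$ from Lemma 3.2, put $\mathbf w_j=(\eta_j\mathbf w+\mathbf r_j)/(2M)$. By (3.5) and (3.8),

$$|\theta_j\mathbf p^n+\mathbf w_j|\le\Big(\theta_j-\frac{\eta_j}{2M}\Big)+\frac{|\eta_j\mathbf q+\mathbf r_j|}{2M}\le\theta_j.$$

Thus $\mathbf w_j\in E_j(\mathbf p^n)$. Since $\|u^n\|\le\|u^0\|$, both $\|\mathcal A\mathbf w\|$ and $\zeta^n$ are bounded. Apply Lemma 3.1 with $a=\zeta^n/(16M)$ and $b=C_\gamma\ell^{2-2k}$. □

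Finally, for $s>0$,

$$\zeta^n-\zeta^{n+1}\ge c(\zeta^n)^{1+s}\ \text{ for all }n\quad\Longrightarrow\quad\zeta^n\le(csn)^{-1/s}. \tag{3.9}$$

Indeed, by convexity $(\zeta^n)^{-s}$ increases by at least $cs$ at each step, as long as the errors are positive.

### 3.3. Proof of Theorem 3.1

Assume $\zeta^n>0$. Take $\ell=c\zeta^n$ and $\mathbf q=(1-\ell)\mathbf p^*$. Convexity gives $2(u^n,\mathcal A(\mathbf p^*-\mathbf p^n))\ge\zeta^n$. For small $c$ we therefore have $\ell\le\ell_0$ and

$$(u^n,\mathcal A(\mathbf q-\mathbf p^n))\ge\zeta^n/2-\ell\,\|u^0\|(\|g\|+\|u^0\|)\ge\zeta^n/8.$$

The second condition in (3.8) holds with $\gamma=(8\pi)^{-1/2}$. Lemma 3.3 gives $\zeta^n-\zeta^{n+1}\ge c(\zeta^n)^{2k}$, and (3.1) follows from (3.9) and (2.3). □

### 3.4. Proof of Theorem 3.3

Write $\mathbf p=\mathbf p^n$, assume $\zeta^n>0$, and take the larger scale $\ell=c\sqrt{\zeta^n}$ with $c$ small. The kernel

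$$\rho(\mathbf h)=\frac{e^{-|\mathbf h|/\ell}}{2\pi\ell|\mathbf h|},\qquad\mathbf h\in\mathbb R^2,$$

is even, has integral one and has second moment $2\ell^2$. Moreover

$$(\rho1_{B(0,\ell)})*\rho\le C\rho. \tag{3.10}$$

To check this, scale to $\ell=1$. For $|\mathbf h|\le2$ the left side is at most $C(1+|\log|\mathbf h||)$. For $|\mathbf h|\ge2$ and $|\mathbf h'|\le1$ we have $\rho(\mathbf h-\mathbf h')\le2e\rho(\mathbf h)$.

**Step I: smoothing without increasing the energy.** Taylor's formula gives $\|\phi-\rho*\phi\|_{L^r}\le C\ell^2\|\nabla^2\phi\|_{L^r}$. If $k=2$, use $r=1$ and $g\in L^\infty$. If $k\ge3$, use $r=2$ and the Sobolev–Poincaré inequality $\|\nabla^2\phi\|_{L^2}\le C\|\nabla^k\phi\|_{L^1}$ on the torus. In both cases

$$|(g-\rho*g,\phi)|\le C_1\ell^2\int_\Omega|\nabla^k\phi|_*.$$

By the Hahn–Banach theorem there is $\mathbf b\in V$ with $\mathcal A\mathbf b=g-\rho*g$ and $|\mathbf b|\le C_1\ell^2$. Define

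$$\mathbf z=\rho*\frac{\mathbf p+\mathbf p^*}2,\qquad\mathbf q=\big(1-(C_1+1)\ell^2\big)(\mathbf z+\mathbf b),\qquad\mathbf w=\mathbf q-\mathbf p.$$

Then $g-\mathcal A(\mathbf z+\mathbf b)=\rho*(u^n+u^*)/2$. Hence $\|\mathcal A\mathbf q\|\le\|g\|+\|u^0\|$ and $D(\mathbf z+\mathbf b)\le D(\mathbf p)-\zeta^n/2$. By convexity, for small $c$,

$$(u^n,\mathcal A\mathbf w)\ge\zeta^n/4-C\ell^2\ge\zeta^n/8.$$

**Step II: oscillation creates room in the constraint.** Let

$$\Gamma(\mathbf x)=\frac12\int\rho(\mathbf h)\big(|\mathbf p(\mathbf x+\mathbf h)-\mathbf z(\mathbf x)|^2+|\mathbf p^*(\mathbf x+\mathbf h)-\mathbf z(\mathbf x)|^2\big)\,d\mathbf h.$$

The norm comes from an inner product, so the variance identity gives $\Gamma\le1-|\mathbf z|^2$. Thus $|\mathbf z|\le1-\Gamma/2$, and for $(C_1+1)\ell^2\le1/2$ we get

$$|\mathbf q|\le1-\ell^2-\Gamma/4.$$

Split $\mathbf w(\mathbf x+\mathbf h)$ into the three terms

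$$(\mathbf q-\mathbf z)(\mathbf x+\mathbf h),\qquad\mathbf z(\mathbf x+\mathbf h)-\mathbf z(\mathbf x),\qquad\mathbf z(\mathbf x)-\mathbf p(\mathbf x+\mathbf h).$$

The kernel of $Q_\ell$ is at most $2\pi e\,\rho1_{B(0,\ell)}$. The first term contributes at most $C\ell^4$ to $Q_\ell\mathbf w$, and the third at most $C\Gamma$. By Jensen's inequality and (3.10), the second also contributes at most $C\Gamma$. Consequently

$$\ell\,(Q_\ell\mathbf w)^{1/2}\le C(\ell^3+\ell\sqrt\Gamma)\le C(\ell^2+\Gamma).$$

So (3.8) holds for a fixed small $\gamma$. Lemma 3.3 gives

$$\zeta^n-\zeta^{n+1}\ge c(\zeta^n)^{k+1}, \tag{3.11}$$

and (3.4) follows from (3.9) and (2.3). □

## 4. WORST-CASE EXAMPLES

We arrange that the two local solutions are splines in $x$ with interlaced knots, so that the iteration alternates between two almost parallel spaces. Interlacing also underlies the lower bound of Nishihara, Jegelka and Jordan [13] for cut functions on a cycle. Here we must in addition keep the dual field feasible for the whole run.

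Throughout this section $\Omega$ and $\theta_j$ are as in Theorem 3.2, and $\lambda=1$.

### 4.1. A pair of interlaced splines

On the torus, let $\mathcal H$ consist of the functions $a\in H^k_{loc}(\mathbb R)$ with $a(x+1)=-a(x)$. On the square, let $\mathcal H=H_0^k(0,1)$, extended by the same rule when convenient. Put

$$[a,b]=\int_0^1a^{(k)}b^{(k)},\qquad\partial^*=(-1)^k\partial_x^k.$$

The reproducing kernel $G$ of $\mathcal H$ is continuous, and $G(\frac12,\frac12)>0$. Fix $\varrho\in(0,\frac18)$ and $c_0>0$ such that $G\ge c_0$ on $I_3\times I_3$, where $I_s=[\frac12-s\varrho,\frac12+s\varrho]$.

Given knots $x_1<\dots<x_m$ in $I_2$, call $U=\sum_i\nu_iG(\cdot,x_i)$ the *spline with weights* $\nu_i$. It is a $C^{2k-2}$ piecewise polynomial of degree at most $2k-1$ on $[0,1]$, and $U^{(2k-1)}$ jumps by $(-1)^k\nu_i$ at $x_i$. It has least norm among elements of $\mathcal H$ with the same nodal values. Also $\|U\|_{C^k[0,1]}\le C\sum_i|\nu_i|$.

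For $\mathbf f\in V$ let $\bar f(x)=\int f_0(x,y)\,dy$. Testing (2.1) with functions of $x$ shows that $\bar f\in H_0^k(0,1)$ on the square. In particular $\bar f$ is continuous, and

$$(\partial^*U,\mathcal A\mathbf f)=[U,\bar f]=\sum_i\nu_i\bar f(x_i). \tag{4.1}$$

On the torus, $\bar f$ is a periodic $H^k$ function, and (4.1) holds with $\bar f$ replaced by $\bar f-\bar f(\cdot+1)$.

**Lemma 4.1.** *For all small $L>0$ there are knots in $I_2$, weights $\mu_i>0$ with sum one, and a number $\tau$ with $cL^{2k}\le\tau\le CL^{2k}$, as follows. Let $X_1,X_2$ be the sets of odd and even numbered knots, and put*

$$W_j=\sum_{x_i\in X_j}\mu_iG(\cdot,x_i),\qquad W=W_1+W_2,\qquad Z=W_1-W_2,$$
$$\kappa=\frac{1-\tau}{1+\tau},\qquad Z_j=W_{3-j}-\kappa W_j.$$

*(a) The knots in $I_1$ are the points of $(\frac12+L\mathbb Z)\cap I_1$, and their weights are at least $cL$.*

*(b) $[Z,Z]\le C\tau$ and $|Z'|+|Z_j'|\le C\tau/L$.*

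*(c) There are $1$-periodic functions $\omega_j\ge0$ with $\omega_1+\omega_2=1$, $|\omega_j'|\le1/L$, $\omega_j=0$ on $X_j$, and $|Z_j|\le C\tau\omega_j$.*

*Proof.* Let $q\in(1,2)$, to be fixed in terms of $k$. Start with the knots in (a). On each side append cells of lengths $qL,q^2L,\dots$ as long as they remain in $I_2$. The number $m$ of knots is odd, and the two outermost cells have equal length, at least $\varrho(q-1)/q^2$. Modulo $1$, the knots cut a circle into $m$ cells, one of which is the gap $[x_m,x_1+1]$.

**Step I: the weights.** We use the sign-counting argument of Gantmacher and Krein [7]. Let

$$\mathbf G=(G(x_i,x_j)),\qquad\Sigma=\operatorname{diag}((-1)^{i+1}),\qquad H=\Sigma\mathbf G^{-1}\Sigma.$$

For a vector $b$ with positive entries, the spline $U$ with weights $\nu=\mathbf G^{-1}\Sigma b$ has alternating nodal values.

On the square, $U$ has at least $m-1$ sign changes. By the boundary conditions, each of the first $k$ differentiations adds at least one. Each of the next $k-1$ removes at most one. So $U^{(2k-1)}$ has $m$ sign changes on its $m+1$ pieces. On the torus, $U$ has at least $2m$ cyclic sign changes because $m$ is odd. So does $U^{(2k-1)}$, which has $2m$ pieces.

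In both cases the $\nu_i$ alternate strictly. Since $b^T\Sigma\nu=\nu^T\mathbf G\nu>0$, we obtain $Hb=\Sigma\nu>0$. Hence $H$ is entrywise nonnegative and $H\mathbf G$ is entrywise positive. Perron's theorem gives $\tau>0$ and a positive vector $\mu$ of sum one with

$$\mu=\tau H\mathbf G\mu,\qquad\text{that is,}\qquad Z(x_i)=(-1)^{i+1}\tau W(x_i). \tag{4.2}$$

In particular $Z_j=0$ on $X_j$, and $[Z,Z]=\tau\sum_i\mu_iW(x_i)$ lies between $c_0\tau$ and $C\tau$.

**Step II: the upper bound for $\tau$.** If $a\in H^k(T)$ has $k$ distinct zeros in an interval $T$, Rolle's theorem gives

$$\|a^{(r)}\|_{L^\infty(T)}\le|T|^{k-r-1/2}\|a^{(k)}\|_{L^2(T)},\qquad0\le r<k. \tag{4.3}$$

Let $B_i$ be the spline with $B_i(x_j)=\delta_{ij}$. For $x_i\in I_1$, (4.3) gives $H_{ii}=[B_i,B_i]\ge cL^{1-2k}$. By (4.2),

$$\mu_i\ge\tau H_{ii}W(x_i)\ge c\tau L^{1-2k}. \tag{4.4}$$

Summing over the knots in $I_1$ yields $\tau\le CL^{2k}$.

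**Step III: local bounds.** Exponential decay of $B_i$ is classical (see [5]); we prove the version needed here. Comparison with a bump function gives $[B_i,B_i]\le C\ell_i^{1-2k}$, where $\ell_i$ is the length of the shorter cell adjacent to $x_i$.

Let $F_s$ be the integral of $(B_i^{(k)})^2$ over the circle with $s$ cells removed on each side of $x_i$. If $2(s+k)\le m$, multiply $B_i$ by a smooth $1$-periodic cutoff that falls from one to zero across the next $k$ cells on each side. This preserves the nodal values, and $B_i$ has $k$ zeros in each transition interval. Minimality and (4.3) give $F_s\le C(F_s-F_{s+k})$, with $C$ depending only on $k$.

Thus there is $\vartheta=\vartheta(k)<1$ such that, for every cell $J$,

$$\|B_i^{(k)}\|_{L^2(J)}\le C\vartheta^d\ell_i^{1/2-k},$$

where $d$ is the least number of cells separating $J$ from $x_i$ on the circle. Fix $q$ with $q^k\vartheta<1$. The mesh satisfies $|J|\le Cq^d\ell_i$. Since $Z=\sum_iZ(x_i)B_i$ and $|Z(x_i)|\le C\tau$, we get

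$$\|Z^{(k)}\|_{L^2(J)}\le C\tau|J|^{1/2-k}. \tag{4.5}$$

Squaring and summing gives $c_0\tau\le[Z,Z]\le C\tau^2L^{-2k}$. Hence $\tau\ge cL^{2k}$, and (4.4) proves (a).

Any $k$ consecutive cells have comparable lengths. On such a block containing $J$, apply (4.3) and (4.5) to $Z$ minus its Lagrange interpolant at $k$ knots. This gives $|Z|+|J||Z'|\le C\tau$ on $J$. The same bound holds for $Z_j=(-1)^jZ+(1-\kappa)W_j$, which proves (b).

For (c), let $\omega_j$ be piecewise linear, with value $0$ on $X_j$, value $1$ on $X_{3-j}$ and value $\frac12$ at the integers. The bound on $Z_j$ follows from the local estimate and $Z_j|_{X_j}=0$. □

### 4.2. Proof of Theorem 3.2

We fix a small $\varepsilon>0$ depending on $k$, and then take $L$ small.

**Step I: the data.** Let $R=L^{1/(2k)}$ and $b=\xi(x)\cos(x/R)$. Here $\xi\not\equiv0$ is a fixed smooth function supported in the interior of $I_1$, with $0\le\xi\le c_0/2$. With $\mathcal N$ the centered cardinal B-spline of degree $2k-1$, put

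$$P(x)=\sum_ib(x_i)\,\mathcal N((x-x_i)/L),\qquad0\le x\le1.$$

By the B-spline differentiation formula [4], for $r\le k$ the value $P^{(r)}(x)$ is an average of values of $b^{(r)}$ within distance $CL$ of $x$. The weights of $P$ are, up to sign, $L^{1-2k}$ times central differences of $b$ of order $2k$. They are therefore supported in $I_1$ and bounded by $L\|b^{(2k)}\|_\infty\le C$.

Set $S=\varepsilon L(W+P)$. Since $L/R\to0$ and $R^{-k}=L^{-1/2}$,

$$S\ge\tfrac12c_0\varepsilon L\ \text{ on }I_3,\qquad|S|+L|S'|\le C\varepsilon L, \tag{4.6}$$
$$c\varepsilon\sqrt L\le\|S^{(k)}\|_{L^2(0,1)}\le\|S^{(k)}\|_\infty\le C\sqrt L. \tag{4.7}$$

By Lemma 4.1(a), the spline $U^*=W/2-S$ has nonnegative weights if $\varepsilon$ is small. Take $\chi\in C_c^\infty(I_3;[0,1])$ with $\chi=1$ on $I_2$, regarded as an element of $\mathcal H$. Define

$$g=\partial^*(U^*+\chi),\qquad\mathbf p^*=(\chi,0,\dots,0).$$

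Then $\|g\|_\infty\le C$ and $g-\mathcal A\mathbf p^*=\partial^*U^*$. Since $\chi=1$ at the knots, (4.1) gives $(\partial^*U^*,\mathcal A(\mathbf q-\mathbf p^*))\le0$ for all $\mathbf q\in K$. Thus $\mathbf p^*$ is optimal and $u^*=\partial^*U^*$.

**Step II: a family of feasible fields.** Let $Y_1,Y_0,Y_2$ be the strips where $|y|$ lies in $(0,\frac13)$, $(\frac13,\frac23)$ and $(\frac23,1)$, respectively. Thus $Y_0$ is the overlap, and $\theta_j=1$ on $Y_j$.

For an integer $s\ge0$, consider numbers $t_1,t_2\in[0,2s]$ and splines

$$U_0,U_1,U_2\in\{\beta_1W_1+\beta_2W_2:\ \beta_1,\beta_2\ge0,\ \kappa^s\le\beta_1+\beta_2\le1\}$$

satisfying

$$U_0+U_1+U_2+t_1Z_1+t_2Z_2=\tfrac32W. \tag{4.8}$$

Let $U(x,y)=U_i(x)$ on $Y_i$, and define $\mathbf p=(p_0,p_1,0,\dots,0)$ by

$$p_0=\begin{cases}\chi&\text{on }Y_0,\\ \chi-3S\omega_j+t_jZ_j&\text{on }Y_j,\ j=1,2,\end{cases}$$
$$p_1=-\partial_x\psi,\qquad\psi=\int_0^y(p_0-\chi+U-U^*)\,dy'.$$

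Denote the set of these fields by $\mathcal F_s$. It is convex and increases with $s$.

By (4.8), $\psi$ vanishes for $|y|=1$. It therefore vanishes on the boundary of the square, and is periodic on the torus. Since $\mathbf p=(U^*+\chi-U,0,\dots,0)+\mathbf c(\psi)$, we get $\mathbf p\in V$ and

$$g-\mathcal A\mathbf p=\partial^*U. \tag{4.9}$$

Assume from now on that

$$(s+1)\tau\le\varepsilon^2L. \tag{4.10}$$

We have $2U_i-W=(\beta_1+\beta_2-1)W+(\beta_1-\beta_2)Z$ and $1-\kappa^s\le2s\tau$. Lemma 4.1(b) gives

$$|(U_i-W/2)'|\le C\varepsilon^2,\qquad\|(U_i-W/2)^{(k)}\|_{L^2(0,1)}\le CL. \tag{4.11}$$

Together with (4.6) and $|t_jZ_j'|\le C\varepsilon^2$, this yields $|p_1|\le C\varepsilon\le\frac12$.

On $I_3$ we have $|t_jZ_j|\le C\varepsilon^2L\omega_j\le3S\omega_j$, so $-CL\le p_0\le1$ there. Elsewhere in $[0,1]$ we have $|p_0|\le CL$. On the torus $\mathbf p$ is antiperiodic in $x$. Hence $\mathcal F_s\subset K$.

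**Step III: the exact local solves.** Suppose that $\mathbf p^n\in\mathcal F_s$, that the $j$-th local problem is posed at $\mathbf z\in\mathcal F_s$, and that (4.10) holds for $s+1$. In both algorithms $\mathbf z=\mathbf p^n$ on $Y_j$. With the parameters of $\mathbf z$, write

$$\tfrac12(U_j+U_0)=\beta W_j+\beta'W_{3-j},\qquad T=(\beta+\kappa\beta')W_j.$$

Then $U_j+U_0=2T+2\beta'Z_j$. Replacing $U_j$ and $U_0$ by $T$, and $t_j$ by $t_j+2\beta'$, preserves (4.8). This defines $\hat{\mathbf z}\in\mathcal F_{s+1}$. We claim that $\mathbf e=\hat{\mathbf z}-\mathbf z$ solves the local problem.

*Feasibility.* We have $e_0=2\beta'Z_j1_{Y_j}$, and on $Y_j$ we have $|p_0^n+e_0|=|\hat z_0|\le1$. The change in $\partial_y\psi$ equals $U_0-T$ on $Y_j$, $T-U_0$ on $Y_0$, and zero on $Y_{3-j}$. By (3.2) and (4.11),

$$|e_1|\le\tfrac13\theta_j\,|(U_0-T)'|\le\tfrac12\theta_j.$$

Since $|p_1^n|\le\frac12$, it follows that $\mathbf e\in E_j(\mathbf p^n)$.

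*Optimality.* Let $\mathbf e'\in E_j(\mathbf p^n)$ and $\mathbf f=\mathbf e'-\mathbf e$. Both $\mathbf f$ and $\mathcal A\mathbf f$ vanish on $Y_{3-j}$. Moreover

$$f_0\le\theta_j(1-p_0^n)-e_0.$$

The right side is Lipschitz in $x$, uniformly in $y$, and vanishes for $x\in X_j$. Hence $\bar f\le0$ on $X_j$. On the torus, the lower constraint similarly gives $\bar f\ge0$ on $X_j+1$. The weights of $T$ are nonnegative and supported on $X_j$, so (4.9) and (4.1) give

$$(g-\mathcal A\hat{\mathbf z},\mathcal A\mathbf f)=(\partial^*T,\mathcal A\mathbf f)\le0.$$

This is the optimality condition of the convex local problem, and the claim is proved.

**Step IV: the error.** Choose $\mathbf p^0\in\mathcal F_0$ with $U_i=W/2$ and $t_j=0$. Then $\|u^0\|\le C$. Take $L=(c_1/N)^{1/(2k-1)}$, with $c_1$ so small that $L$ is small enough and (4.10) holds for $s=2N$.

Use the minimizers of Step III. Both algorithms then form convex combinations of the fields $\mathbf z$ and $\hat{\mathbf z}$, so $\mathbf p^n\in\mathcal F_{2n}$ for $n\le N$. By (4.9), (4.7) and (4.11),

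$$\|u^N-u^*\|=\|\partial^*S+\partial^*(U-W/2)\|\ge c\varepsilon\sqrt L-CL\ge c'\sqrt L.$$

This proves (3.3). □

*Remark 4.1.* Splitting the constraint is not the cause of the slow rate. In Algorithm I, one may enlarge $E_j(\mathbf p^n)$, in the manner of [15], to all $\mathbf e$ that vanish where $\theta_j=0$ and satisfy $\mathbf p^n+\mathbf e\in K$. Lemma 3.1 is unaffected. In Step III the bound becomes $f_0\le1_{\theta_j>0}(1-p_0^n)-e_0$, whose right side still vanishes on $X_j$. All three theorems therefore hold for this variant.

### 4.3. A one-step obstruction for the isotropic norm

We have no matching lower bound for Theorem 3.3. The following weaker result shows that a local solve may reduce the energy by only the $k$-th power of the energy error, compared with the power $k+1$ in (3.11). The argument of [3] requires the power $2$, so it cannot extend to $k\ge3$ even for this norm.

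**Proposition 4.1.** *Let the norm be isotropic and let $\Omega,\theta_j$ be as in Theorem 3.2. For all small $L$ there are $g$ and $\mathbf p\in K$ with $\|g\|_\infty+D(\mathbf p)\le C$ and*

$$D(\mathbf p)-D(\mathbf p^*)\ge cL^2,\qquad D(\mathbf p)-D(\mathbf p+\mathbf e)\le CL^{2k}\quad\forall\mathbf e\in E_j(\mathbf p),\ j=1,2.$$

*Proof.* We give the formulas for $0\le x\le1$, and extend the fields antiperiodically on the torus. Let $t=\pi(x-\frac12)/L$ and

$$F=\tfrac12\sin^2t\ \text{ on }Y_0,\qquad F=\tfrac32\big(1+(-1)^j\cos t\big)-\tfrac14\sin^2t\ \text{ on }Y_j,\ j=1,2.$$

Then $F\ge\frac12\sin^2t$, and $F$ has mean one in $y$. Take $\xi\in C_c^\infty(I_2;[0,1])$ with $\xi=1$ on $I_1$. With $\chi$ as above, put

$$\psi=\varepsilon L^2\xi\int_0^y(1-F)\,dy',\qquad\mathbf p=\big((1-\varepsilon L^2)\chi,0,\dots,0\big)+\mathbf c(\psi).$$

On $I_2$ we have $1-p_0=\varepsilon L^2(1-\xi+\xi F)$ and $|p_1|\le C\varepsilon(L\xi|\sin t|+L^2|\xi'|)$. Since $|\xi'|^2\le C(1-\xi)$, this gives $p_1^2\le C\varepsilon(1-p_0)$. Hence $\mathbf p\in K$ for a fixed small $\varepsilon$.

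Fix $0\le\mu\in C_c^\infty(I_1)$ with integral one. Let $U=\int G(\cdot,x')\mu(x')\,dx'$ and $g=\partial^*U+\mathcal A\mathbf p$. Comparison with $(\chi,0,\dots,0)$ gives $D(\mathbf p)-D(\mathbf p^*)\ge2\varepsilon L^2-CL^4$.

The zeros of $F|_{Y_j}$ form a grid of spacing $2L$ in $x$. Let $U_j$ be the spline with weights $2L\mu(x_i)$ on this grid. The Euler–Maclaurin formula gives

$$|[U-U_j,a]|\le CL^k\|(\mu a)^{(k)}\|_{L^1}\le CL^k[a,a]^{1/2}\qquad\forall a\in\mathcal H.$$

At the grid points in $I_1$ we have $p_0=1$ throughout $Y_j\cup Y_0$. As in Step III, it follows that $(\partial^*U_j,\mathcal A\mathbf e)\le0$ for $\mathbf e\in E_j(\mathbf p)$. Therefore

$$D(\mathbf p)-D(\mathbf p+\mathbf e)\le2(\partial^*(U-U_j),\mathcal A\mathbf e)-\|\mathcal A\mathbf e\|^2\le\|\partial^*(U-U_j)\|^2\le CL^{2k}.\qquad\square$$

## 5. CONCLUSION

For the standard norms, the unit decomposition is special to first order, but the convergence of the algorithms built on it is not. At order $k$ their energy error is $O(n^{-1/(2k-1)})$, and this is the exact worst-case order for the anisotropic norm on two strips. For the isotropic norm on a torus it is $O(n^{-1/k})$, with bounded data required for $k=2$.

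The exact isotropic exponent remains open, as does the validity of Theorem 3.3 on a rectangle. We also do not know whether a suitable rule for choosing the local minimizers improves the worst-case rate.
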